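# Approximating the Efficient Solutions of Convex Multicriteria Problems: A Smoothed Analysis of Interior-Point Branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Complexity estimates in convex multicriteria optimization usually concern objective values. We ask instead for a set within Hausdorff distance $\delta$ of the set of all efficient solutions in the decision space. In the worst case, this task is NP-hard for two linear criteria. We give a warm-start interior-point method for $n$ convex criteria on a compact convex set, given a self-concordant barrier for their joint epigraph. Its output is correct whenever it stops. If the criteria are perturbed by random linear terms of bounded density, the method solves the perturbed problem in an expected number of at most $K\delta^{-(n-1)}$ Newton steps after the initial centering. For fixed $n$, the factor $K$ is polynomial in the number of variables, the barrier parameter and the density bound. The exponent $n-1$ is optimal among deterministic methods that only evaluate the barrier and never give a wrong answer. For methods that only see exact solutions of convex monotone scalarizations, and fail with probability below $1/8$, the optimal exponent is $(n^2-1)/2$.

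## 1 Introduction

A multicriteria problem has many efficient solutions, and a decision maker needs to know what they look like. Fliege [7] showed that many scalarized problems can share their interior-point iterations, by following one central path and branching when the paths separate. Section 7 of [7] sets out to approximate the union of the solution sets of these problems, and Section 8.3 asks for a refinement rule directed at the efficient set itself. The guarantee proved there is different: the weights are covered, and each chosen weight receives a point of nearly optimal value. Such points need not be near an efficient solution, and they may miss large parts of the solution set. When may a branch be stopped if the solution set really is to be approximated, and how large does the tree then become? We answer this question for randomly perturbed problems.

Later complexity estimates also concern the image space. For fixed $n$, an $\varepsilon$-approximation of the upper image needs $O(\varepsilon^{-(n-1)/2})$ scalarizations; see Klamroth and Tind [11] and Ararat, Ulus and Umer [2], and compare the approximate Pareto sets of [16]. In the decision space there are subdivision methods [5]. There are also Hölder estimates and results on generic linear perturbations, under strong convexity [8, 9]. Smoothed analysis [18] has been used to count the Pareto optima of discrete problems [17, 12]. We know of no polynomial bound, smoothed or otherwise, for approximating the efficient solutions of general convex problems in Hausdorff distance.

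Our rule is to stop a branch when the Hessian of the barrier proves that the points dominating the current value vector form a small set. The perturbation model is given in Section 2.3. In that model we prove the following for fixed $n\ge2$.

* The rule produces a certified $\delta$-approximation for the perturbed problem in an expected number of $O(\delta^{-(n-1)})$ Newton steps (Theorem 5.3). No strong convexity or nondegeneracy is assumed.
* No deterministic method that only evaluates the barrier and never errs has a smaller exponent (Theorem 6.1).
* For methods that only solve convex monotone scalarizations, even exactly and adaptively, and that fail with probability below $1/8$, the optimal exponent is $(n^2-1)/2$ (Theorem 6.2).

Thus the exponents are $1$ and $3/2$ for two criteria, and $2$ and $4$ for three. The interior iterates contain information about the efficient solutions that the exact solutions of scalarized problems lack.

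Several ideas are borrowed. Ewald, Larman and Rogers [6] bounded the set of directions of segments in the boundary of a convex body by volumes of caps, and their argument is the model for Lemma 4.3. Exposing the coefficients of one variable at a time is a device of Beier and Vöcking [3]. We also use the method of centers [10], the Riemannian metric of a barrier [15], and nets of ellipsoids in the spirit of [1].

## 2 Convex Multiobjective Optimization in the Decision Space

### 2.1 The Problem

Let $n\ge2$, and let $G\subseteq[-1,1]^m$ be compact and convex with nonempty interior. Let $f:G\to[-2,2]^n$ be continuous with convex components. Inequalities between vectors hold componentwise, and $e=(1,\dots,1)\in\mathbb R^n$. A point $x\in G$ is an *efficient solution* if $x'\in G$ and $f(x')\le f(x)$ imply $f(x')=f(x)$. Let $X$ be the set of efficient solutions.

**Definition 2.1** *A set $S\subseteq\mathbb R^m$ is a* $\delta$-approximation *if its Hausdorff distance from $X$, in the maximum norm, is at most $\delta$.*

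Diameters are also taken in the maximum norm, while $|\cdot|$ is the Euclidean norm. Constants written $O_n(1)$ depend on $n$ only. Put

$$Y:=f(G)+\mathbb R^n_+,\qquad G(y):=\{x\in G\mid f(x)\le y\}\quad(y\in Y).$$

Every level set $G(y)$ contains an efficient solution, namely a minimizer of $\sum_if_i$ over $G(y)$.

### 2.2 The Worst Case

The following reduction adapts the idea, used by Sugishita and Carvalho [19] for bilevel programs, of encoding all truth assignments in one parameter.

**Proposition 2.2** *It is NP-hard to compute a finite $\frac1{10}$-approximation for a linear program with two criteria.*

**Proof:** Take a 3-CNF formula in $N$ variables. Let $G$ consist of all $(x_0,\dots,x_M)\in[0,1]^{M+1}$ with $x_k\le g_k(x)$ for $k\ge1$, where the $g_k$ are as follows.

* For $k\le2N$, let $g_k=\min\{2x_{k-1},2-2x_{k-1}\}$. The two literals of the $i$th variable are given the values $x_{2i}$ and $1-x_{2i}$.
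* Each clause has one further coordinate $x_k$, with $g_k$ equal to one minus the largest value of its literals.
* The function $g_M$ is one minus the largest clause coordinate.

Let $\bar x(s)$ be the point with $x_0=s$ and $x_k=g_k(x)$ for all $k\ge1$. The second iterate of the tent map sends both $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. Hence a satisfiable formula has $\bar x_M(s)\ge\frac34$ for some $s$. For an unsatisfiable formula, rounding the $\bar x_{2i}(s)$ shows that $\bar x_M(s)\le\frac12$ for all $s$.

Put $f_1=x_0$ and $f_2=-\sum_k8^{-k}x_k$. For $x\in G$ let $d=\bar x(x_0)-x$. Since $d_k\ge-2\sum_{j<k}|d_j|$, we have $|d_k|-d_k\le4\sum_{j<k}|d_j|$, and summation gives

$$f_2(x)-f_2(\bar x(x_0))=\sum_k8^{-k}d_k\ge\tfrac37\sum_k8^{-k}|d_k|.$$

Moreover, $\bar x_k$ is $2^k$-Lipschitz in $s$, so $f_2(\bar x(s))$ is strictly decreasing. Thus $X=\bar x([0,1])$, and the largest last coordinate in a $\frac1{10}$-approximation decides satisfiability. □

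### 2.3 Random Perturbations

In the *perturbation model*,

$$f(x)=f^0(x)+Cx. \tag{1}$$

Here $f^0:G\to[-1,1]^n$ is an arbitrary continuous map with convex components. The random $n\times m$ matrix $C$ has independent columns, each with a density bounded by $\phi^n$, and its rows have $\ell_1$-norm at most one. For example, independent entries uniform on $[-\sigma/m,\sigma/m]$, $0<\sigma\le1$, change each criterion by at most $\sigma$ and give $\phi=m/(2\sigma)$. As usual in smoothed analysis, $X$ refers to the perturbed problem. We claim nothing about the efficient solutions of $f^0$.

Section 3 describes the points that the method visits, and Section 4 estimates the volume of the region in which it has to work. Section 5 contains the algorithm and its analysis. Section 6 contains the lower bounds.

## 3 Analytic Centers of Level Sets

### 3.1 Self-Concordant Barriers

Let $K$ be a closed convex set with nonempty interior that contains no line. Let $B$ be a self-concordant barrier for $K$ with parameter $\vartheta\ge1$, and write $\|h\|_{p,B}=\langle h,\nabla^2B(p)h\rangle^{1/2}$ for $p\in\operatorname{int}K$. We use the following facts from [14] and [13, Chapter 5].

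**(B1)** If $r=\|h\|_{p,B}<1$, then $p+h\in\operatorname{int}K$, the norms at $p$ and $p+h$ differ by a factor of at most $(1-r)^{-1}$, and $B(p+h)\le B(p)+\langle\nabla B(p),h\rangle-r-\ln(1-r)$.

**(B2)** $\langle\nabla B(p),p'-p\rangle<\vartheta$ for all $p'\in\operatorname{int}K$.

**(B3)** $\|h\|_{p,B}\le-\langle\nabla B(p),h\rangle$ for each recession direction $h$ of $K$.

**(B4)** Let $K$ be bounded and let $p^*$ minimize $B$. Then $\|p-p^*\|_{p^*,B}\le3\vartheta$ on $K$. A Newton decrement of at most $1/200$ at $p$ implies $\|p-p^*\|_{p^*,B}\le1/100$. From a point with $B\le\min B+1$, this decrement is reached in $O(1)$ damped Newton steps.

**(B5)** Write the variables as $(u,p)$, and suppose that $u$ is bounded on $K$. Then $\bar B(p)=\min_uB(u,p)$ is a barrier with parameter $\vartheta$ for the projection of $K$. At the minimizer $u(p)$, we have $\nabla\bar B=\nabla_pB$, and $\nabla^2\bar B$ is the Schur complement. Thus $\|h\|_{p,\bar B}=\min_g\|(g,h)\|_{(u(p),p),B}$, with the minimum attained at $g=u'(p)h$.

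**(B6)** Every such $K\subseteq\mathbb R^N$ has a barrier with parameter $O(N)$.

### 3.2 The Surface of Centers

From now on, $F$ is a barrier with parameter $\vartheta$ for the epigraph $\{(x,y)\mid x\in G,\ f(x)\le y\}$. In the perturbation model we take $F(x,y)=F^0(x,y-Cx)$, where $F^0$ is a fixed barrier for the epigraph of $f^0$. For linear criteria, one may add $-\sum_i\ln(y_i-f_i(x))$ to a barrier for $G$.

For $y\in\operatorname{int}Y$, the function $F(\cdot,y)$ is a barrier for $G(y)$. Let $x(y)$ be its minimizer, and define

$$\Phi(y):=F(x(y),y),\qquad w(y):=-\nabla\Phi(y),\qquad t(y):=\langle w(y),e\rangle .$$

By (B5), $\Phi$ is a barrier for $Y$, and we abbreviate $\|h\|_y:=\|h\|_{y,\Phi}$. By (B3), $w(y)$ has positive entries. The point $(x(y),y)$ lies on the central path for the weight vector $w(y)/t(y)$, at barrier parameter $t(y)$. These points therefore form the union of the central paths of all positively weighted sums. Since $Y\subseteq\{y\ge-2e\}$, (B1) gives

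$$|h_i|\le(y_i+2)\|h\|_y. \tag{2}$$

The half-widths of the Dikin ellipsoid of $G(y)$ are

$$\rho_k(y):=\Big(\big[\nabla^2_{xx}F(x(y),y)^{-1}\big]_{kk}\Big)^{1/2},\qquad \rho(y):=\max_k\rho_k(y).$$

For measurable $A\subseteq\operatorname{int}Y$, let $V(A):=\int_A\sqrt{\det\nabla^2\Phi(y)}\,dy$. The volume of the Euclidean unit ball of $\mathbb R^n$ is denoted by $\omega_n$.

**Lemma 3.1** *Let $y\in\operatorname{int}Y$ and $0<r<1$, and let $W(y,r):=\{y'\mid\|y'-y\|_y\le r\}$. Then:*

1. *$\operatorname{diam}G(y)\le6\vartheta\rho(y)$.*
2. *$(1-r)\rho(y)\le\rho(y')\le\rho(y)/(1-r)$ for all $y'\in W(y,r)$.*
3. *$V(W(y,r))\ge\omega_nr^n(1-r)^n$.*

**Proof:** Part 1 follows from (B4), and part 3 from (B1). For part 2, put $y_s=y+s(y'-y)$ and $\xi(s)=(x(y_s),y_s)$. By (B5) and (B1),

$$\|\dot\xi(s)\|_{\xi(s),F}=\|y'-y\|_{y_s}\le\frac r{1-sr}.$$

Self-concordance gives $|\frac d{ds}\ln\|h\|_{\xi(s),F}|\le\|\dot\xi(s)\|_{\xi(s),F}$ for $h\ne0$. Hence the norms at $\xi(0)$ and $\xi(1)$ differ by a factor of at most $(1-r)^{-1}$. Now use $\rho_k=\max\{u_k\mid\|(u,0)\|_{\xi,F}\le1\}$. □

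## 4 The Volume of the Region with Wide Level Sets

Let $Y_5:=\operatorname{int}Y\cap[-2,5]^n$. We estimate the $V$-volume of the part of $Y_5$ on which $\rho$ is large, treating small and large values of $t$ separately.

**Lemma 4.1** *Let $B$ be a barrier with parameter $\vartheta$ for $K\subseteq\mathbb R^N$, where $N\le n+1$. Let $h$ be a recession direction of $K$ with $|h|=\sqrt n$. For $T>0$, the set*

$$\{p\in\operatorname{int}K\cap[-6,6]^N\mid-\langle\nabla B(p),h\rangle\ge T\}$$

*has Lebesgue measure at most $O_n(1)\,\vartheta/T$.*

**Proof:** By (B2), each of its points satisfies $p-(\vartheta/T)h\notin\operatorname{int}K$. So the set meets each line parallel to $h$ within a segment of length $\sqrt n\,\vartheta/T$. Apply Fubini's theorem. □

**Lemma 4.2** *For every $T>0$,*

$$V\{y\in Y_5\mid t(y)\le T\}\le O_n(1)\sqrt\vartheta\,T^{(n-1)/2}.$$

**Proof:** Let $A=\{y\in Y_5\mid T/2<t(y)\le T\}$. The map $w$ is injective and sends $A$ into $[0,T]^n$, so $\int_A\det\nabla^2\Phi\le T^n$. The Cauchy–Schwarz inequality and Lemma 4.1 give $V(A)^2\le O_n(1)\,\vartheta T^{n-1}$. Sum the resulting bounds on $V$ over $T,T/2,T/4,\dots$. □

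The next lemma is the only place in the upper bounds where randomness is used.

**Lemma 4.3** *In the perturbation model, for all $T,\gamma>0$,*

$$\mathbb E\,V\{y\in Y_5\mid t(y)\ge T,\ \rho(y)\ge\gamma\}\le O_n(1)\,\frac{m\,\phi^n\,\vartheta}{T\,\gamma^{n+1}}.$$

**Proof:** It suffices to prove the bound without the factor $m$ for one $\rho_k$ in place of $\rho$. Condition on all columns of $C$ except the $k$th, which we call $\theta$. Let $A_\theta$ be the set to be measured, and let $C'$ be $C$ with its $k$th column replaced by zero.

*Step 1: a barrier that does not depend on $\theta$.* By (B5),

$$\Psi(a,\tau):=\min\{F^0(x,a-C'x)\mid x_k=\tau\}$$

is a barrier with parameter $\vartheta$ for a set $K\subseteq\mathbb R^{n+1}$. The recession cone of $K$ contains $\mathbb R^n_+\times\{0\}$. We have

$$\min\{F(x,y)\mid x_k=\tau\}=\Psi(y-\tau\theta,\tau), \tag{3}$$

and minimizing over $\tau$ gives $\Phi(y)$, at $\tau=x_k(y)$. For this value of $\tau$, put $p=(y-\tau\theta,\tau)$ and $v=(-\theta,1)$. Then

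$$-\nabla\Psi(p)=(w,\langle w,\theta\rangle),\qquad\|v\|_{p,\Psi}=\frac1{\rho_k(y)},\qquad\det\nabla^2\Psi(p)=\|v\|_{p,\Psi}^2\det\nabla^2\Phi(y), \tag{4}$$

where $w=w(y)$. The first identity is the optimality condition for $\tau$, combined with (B5). For the second, the second $\tau$-derivative of the left side of (3) is $\min\{\langle u,\nabla_{xx}^2F\,u\rangle\mid u_k=1\}=\rho_k^{-2}$. The third is the Schur determinant formula, since $(y,\tau)\mapsto(y-\tau\theta,\tau)$ has determinant one.

*Step 2: a change of variables.* Let $\Omega$ be the set in Lemma 4.1 for $B=\Psi$ and $h=(e,0)$. If $y\in A_\theta$, then $p\in\Omega$. Put $Q=-\nabla\Psi(\Omega)$. For $q\in Q$, let $p(q)$ be its unique preimage, and let $\Delta(q)=\det\nabla^2\Psi(p(q))$. Then

$$\int_Q\frac{dq}{\Delta(q)}=\operatorname{vol}\Omega\le O_n(1)\frac\vartheta T. \tag{5}$$

Substituting $w=w(y)$ and using (4), we obtain

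$$V(A_\theta)=\int_{w(A_\theta)}\frac{dw}{\sqrt{\det\nabla^2\Phi}}\le\frac1\gamma\int\frac{\mathbf 1\big[q\in Q,\ \|v\|_{p(q),\Psi}\le1/\gamma\big]}{\sqrt{\Delta(q)}}\,dw,$$

where $q=(w,\langle w,\theta\rangle)$. Integrate over $\theta$, bounding its density by $\phi^n$. For fixed $w$, replace the variable $\theta_n$ by $q_{n+1}=\langle w,\theta\rangle$. This gives

$$\mathbb E\,V(A_\theta)\le\frac{\phi^n}\gamma\int_Q\frac{\operatorname{vol}_{n-1}\Theta(q)}{q_n\sqrt{\Delta(q)}}\,dq. \tag{6}$$

Here $\Theta(q)$ is the convex set of those $\theta'=(\theta_1,\dots,\theta_{n-1})$ for which $\|v\|_{p(q),\Psi}\le1/\gamma$, with $\theta_n$ determined by $\langle q,v\rangle=0$.

*Step 3: the size of $\Theta(q)$.* The unit ball of $\|\cdot\|_{p(q),\Psi}$ has volume $\omega_{n+1}\Delta(q)^{-1/2}$. It contains $0$ and all vectors $\gamma v$ with $\theta'\in\Theta(q)$. By (B3), it also contains $e_n/q_n$, where $e_n$ is the $n$th unit vector. The linear map

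$$h\mapsto(h_1,\dots,h_{n-1},\langle q,h\rangle,h_{n+1})$$

has determinant $q_n>0$. It sends these points to $0$, $(-\gamma\theta',0,\gamma)$ and $(0,1,0)$. Their convex hull is a twofold cone of volume $\gamma^n\operatorname{vol}_{n-1}\Theta(q)/(n(n+1))$. Consequently,

$$\frac{\operatorname{vol}_{n-1}\Theta(q)}{q_n}\le\frac{n(n+1)\,\omega_{n+1}}{\gamma^n\sqrt{\Delta(q)}}.$$

Insert this into (6) and apply (5). □

## 5 Approximating the Set of Efficient Solutions

### 5.1 The General Idea

We start at $y=3e$, where $G(y)=G$, and grow a tree of approximate centers. A center with a wide level set branches in all directions of the image space. A center with a narrow level set becomes a leaf. Branches that enter a region already visited are discarded.

A *node* is a pair $\xi=(x,y)$ such that the Newton decrement of $F(\cdot,y)$ at $x$ is at most $1/200$. From the Hessian of $F$ at $\xi$ we compute

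$$L_\xi:=-(\nabla^2_{xx}F)^{-1}\nabla^2_{xy}F,\qquad|h|_\xi:=\|(L_\xi h,h)\|_{\xi,F},\qquad\rho_\xi:=\max_k\big[(\nabla^2_{xx}F)^{-1}\big]_{kk}^{1/2}.$$

Note that $|h|_\xi=\min_u\|(u,h)\|_{\xi,F}$. By (B1), (B4) and (B5), the quantities $|h|_\xi$ and $\rho_\xi$ agree with $\|h\|_y$ and $\rho(y)$ up to a factor of $1/0.99$. Put

$$r:=\frac1{50},\qquad\gamma:=\frac\delta{7\vartheta},\qquad U_\xi(s):=\{y+h\mid|h|_\xi\le s\}.$$

The node $\xi$ is a *leaf* if $\rho_\xi\le\gamma$. It is *active* if $\rho_\xi>\gamma$ and $y\le4e$.

### 5.2 The Algorithm

**Algorithm 5.1 (Approximating the Set of Efficient Solutions)**

1. Compute a node $(x,3e)$ and make it the only entry of a list $\mathcal L$. (This is the usual first stage; see [7, Section 3.1].)

2. `WHILE` $\mathcal L$ contains an unmarked active node $\xi=(x,y)$ `DO`

   (a) Mark $\xi$. Choose a set $\mathcal N\subseteq U_\xi(4r)$ of at most $9^n$ points such that every point of $U_\xi(4r)$ is within $|\cdot|_\xi$-distance $r$ of $\mathcal N$.

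   (b) (Branching) `FORALL` $y'\in\mathcal N$ `DO`

   `IF` $y'\notin U_\zeta(r)$ for all $\zeta$ currently in $\mathcal L$, apply damped Newton steps to $F(\cdot,y')$, starting from $x+L_\xi(y'-y)$, until a node is reached. Add this node to $\mathcal L$.

3. Return the union $S$, over all leaves $\xi=(x,y)$, of the ellipsoids
$$P_\xi:=\{x+L_\xi h\mid|h|_\xi\le3r\}.$$

The sets $\mathcal N$ are affine images of one fixed net of the Euclidean ball in $\mathbb R^n$.

### 5.3 Analysis

**Lemma 5.2** *Each new node costs $O(1)$ Newton steps. If the algorithm stops, then $S\subseteq G$ and $S$ is a $\delta$-approximation.*

**Proof:** Let $h=y'-y$ in Step 2(b). The starting point $(x+L_\xi h,y')$ is within distance $0.01+4r/0.99<0.1$ of $(x(y),y)$, in the norm at the latter point. There we have $\nabla_xF=0$. By (B1) and convexity, the starting point is strictly feasible, and

$$F(x+L_\xi h,y')\le\Phi(y)+\langle\nabla\Phi(y),h\rangle+0.01\le\Phi(y')+0.01.$$

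The first claim follows from (B4).

Suppose now that the algorithm has stopped, and put $U=\bigcup_{\zeta\in\mathcal L}U_\zeta(3r)$. This is a compact subset of $\operatorname{int}Y$. We claim that

$$U_\xi(4r)\subseteq U\quad\text{for every active node }\xi. \tag{7}$$

Indeed, a point $p\in U_\xi(4r)$ satisfies $|p-y'|_\xi\le r$ for some $y'\in\mathcal N$. After Step 2(b), we have $y'\in U_\zeta(r)$ for some node $\zeta$. Comparing both norms with $\|\cdot\|_{y'}$ by (B1) gives $|\cdot|_\zeta\le2|\cdot|_\xi$. Hence $p\in U_\zeta(3r)$.

Next, let $\xi=(x,y)$ be a leaf and let $|h|_\xi\le3r$. By (B1) and Lemma 3.1,

$$x+L_\xi h\in G(y+h),\qquad\operatorname{diam}G(y+h)\le\frac{6\vartheta\gamma}{0.99\,(1-0.061)}\le\delta. \tag{8}$$

Since $G(y+h)$ contains an efficient solution, every point of $S$ is within $\delta$ of $X$.

Conversely, let $x^*\in X$. The segment from $3e$ to $f(x^*)$ starts in $U$ and ends outside $\operatorname{int}Y$. Let $p$ be its last point in $U$, say $p\in U_\xi(3r)$ with $\xi=(x,y)$. By (2) and $p\le3e$, we have $y\le4e$. If $\xi$ were active, (7) would place a neighborhood of $p$ in $U$, contrary to the choice of $p$. So $\xi$ is a leaf. Finally, $p\ge f(x^*)$ gives $x^*\in G(p)$, and (8) shows that $x^*$ is within $\delta$ of $P_\xi$. □

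It remains to count the nodes. If $(x',y')$ is created after $(x,y)$, the test in Step 2(b) ensures $\|y'-y\|_y>0.99r$. By (B1), the sets $W(y,r/4)$ belonging to different nodes are therefore disjoint. For an active node, (2) and Lemma 3.1 show that $W(y,r/4)$ lies in

$$A:=\{y\in Y_5\mid\rho(y)\ge\gamma/2\}$$

and has $V$-volume at least a positive constant depending on $n$. Each active node creates at most $9^n$ nodes. Hence Step 2 creates at most $O_n(1)V(A)$ nodes, and it stops if $V(A)$ is finite.

By Lemmas 4.2 and 4.3, for every $T>0$,

$$\mathbb E\,V(A)\le O_n(1)\left(\sqrt\vartheta\,T^{(n-1)/2}+\frac{m\phi^n\vartheta}{T\gamma^{n+1}}\right).$$

The two terms are equal for $T=(m\phi^n\sqrt\vartheta)^{2/(n+1)}\gamma^{-2}$. We have proved the following.

**Theorem 5.3 (Complexity Estimate)** *Let $G$ and $f$ be as in Section 2.1, let $F$ be a barrier with parameter $\vartheta$ for the epigraph, and let $\delta>0$. Whenever Algorithm 5.1 stops, it returns a $\delta$-approximation. In the perturbation model (1), with $F(x,y)=F^0(x,y-Cx)$, it stops almost surely. The expected number of nodes created in Step 2, and of Newton steps made there, is at most*

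$$O_n(1)\,(m\phi^n)^{\frac{n-1}{n+1}}\;\vartheta^{\frac n{n+1}}\left(\frac\vartheta\delta\right)^{n-1}.$$

For two criteria the bound is $O(m^{1/3}\phi^{2/3}\vartheta^{5/3}/\delta)$. The algorithm does not need to know $\phi$. Its dependence on $\vartheta$ is larger than in [7], where the task is a different one, and we do not claim that this dependence is optimal. As in [7], only Newton steps are counted. For fixed $n$, the remaining arithmetic is polynomial in $m$ and the number of nodes.

A finite approximation requires no additional kind of Newton step. Run the algorithm with $\delta/10$. Replace each ellipsoid, which has dimension at most $n$, by a $(\delta/10)$-net of its points. Keep a maximal subset of all these points with pairwise distances above $4\delta/5$. The result is a $\delta$-approximation. It has no more points than any $(\delta/4)$-approximation $S'$, because each of its points is within $0.35\,\delta$ of a point of $S'$, and no two can share that point.

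## 6 Lower Bounds

### 6.1 A Family of Problems

Let $m=n$, $d=n-1$ and $G=[-1,1]^n$. Put $R:=5\sqrt n\,\delta$, where $\delta$ is small in terms of $n$. For a convex function $\psi:\mathbb R^n\to\mathbb R$ that differs from $\psi_0(x):=|x|^2/2$ by at most $R^2/2$, let

$$f^0_i(x):=\frac1n\Big(\psi(x)-\frac{x_i}2\Big).$$

The perturbed criteria are $f_i=(\psi-\langle v_i,\cdot\rangle)/n$, where $v_i=e_i/2-nC^\top e_i$. For a weight vector $z\ge0$ with $\langle z,e\rangle=1$, minimizing the weighted sum means minimizing $\psi-\langle p,\cdot\rangle$, where

$$p=p(z):=\sum_iz_iv_i\in\Pi:=\operatorname{conv}\{v_1,\dots,v_n\}.$$

Every efficient solution is such a minimizer. Conversely, a minimizer is efficient if it is unique or if $z>0$.

Let $Q_0\subset\mathbb R^d$ be the cube with center $(\frac1{2n},\dots,\frac1{2n})$ and side $\frac1{4n^2}$. By continuity at $C=0$, there is $\sigma_n>0$ such that the following holds whenever all entries of $C$ have modulus at most $\sigma_n$.

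* The set $\Pi$ is a $d$-simplex in $[-\frac34,\frac34]^n$.
* Its affine hull $H$ has a unit normal $\nu$ with $\nu_n\ge1/(2\sqrt n)$.
* The part of $H$ over $Q_0$ lies in the relative interior of $\Pi$.

We call such a matrix $C$ *small*. Place $N=\lfloor1/(32n^2R)\rfloor^d$ nonoverlapping cubes of side $8R$ in $Q_0$. The number $N$ is of order $\delta^{-d}$.

Both proofs use the affine functions

$$\ell_a(x):=\psi_0(x)+\tfrac12\big(R^2-|x-a|^2\big),\qquad a\in\mathbb R^n.$$

They also use the following observation. Suppose that an efficient solution of one problem has Euclidean distance at least $R/2$ from all efficient solutions of another. Then no set is a $\delta$-approximation for both, because $R/(2\sqrt n)>2\delta$.

### 6.2 Methods that Evaluate the Barrier

**Theorem 6.1** *For each $n\ge2$ there are $\vartheta_n,\kappa_n,\delta_n>0$ with the following property. Consider a deterministic method that learns about the problem only by evaluating $F$ and its derivatives, where points outside the domain are reported as such. Suppose that it returns a $\delta$-approximation whenever it stops on a problem with $\vartheta\le\vartheta_n$. Then, on the problem with $\psi=\psi_0$ and a suitable barrier with parameter $\vartheta_n$, it makes at least $\kappa_n\delta^{-(n-1)}$ evaluations, for every small $C$ and every $\delta\le\delta_n$.*

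**Proof:** For $\psi=\psi_0$ we have $X=\Pi$. The function

$$B(x,y)=-\sum_k\ln(1-x_k^2)-\sum_i\ln(y_i-f_i(x))$$

is a barrier with parameter $2n$ for the epigraph $D$ of this problem. Put $M=12n+1$ and $\vartheta_n=3nM^4$, and give the method the barrier $M^3B$.

Let $p\in H$ lie over the center of one of the $N$ cubes, and put $a=p+(R/2)\nu$. Consider the second problem given by $\psi=\max\{\psi_0,\ell_a\}$. At $x^*=p-(R/2)\nu$ we have $\partial\psi(x^*)=[x^*,a]\ni p$. So $x^*$ is efficient for the second problem, and it has distance $R/2$ from $\Pi$.

We construct a barrier for the second problem that differs from $M^3B$ only near $x=a$. Its epigraph is cut from $D$ by the affine inequalities

$$s_i:=ny_i-\ell_a(x)+\langle v_i,x\rangle\ge0.$$

With $\eta=R^2/2$, we have $s_i\ge\frac12|x-a|^2-\eta$ on $D$. Define $\beta(u)=\sum_{j\ge4}(1-u)^j/j$ for $0<u\le1$, and $\beta(u)=0$ for $u\ge1$. This function is $C^3$ and tends to infinity at zero. On $]0,1]$,

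$$|\beta'|\le u^{-1},\qquad\beta''\ge u^{-2}-3,\qquad|\beta'''|\le2u^{-3}.$$

Put $\tilde B=MB+\sum_i\beta(s_i/\eta)$. At a given point $\xi$, let $I=\{i\mid s_i<\eta\}$. For a direction $h$, put

$$\Gamma^2=\|h\|_{\xi,B}^2+\sum_{i\in I}\frac{\langle\nabla s_i,h\rangle^2}{s_i^2}.$$

Since $s_i+\eta\ge0$ on $D$, (B1) gives $|\langle\nabla s_i,h\rangle|\le2\eta\|h\|_{\xi,B}$ for $i\in I$. It follows that

$$\nabla^2\tilde B[h,h]\ge\Gamma^2,\qquad|\nabla^3\tilde B[h,h,h]|\le2M\Gamma^3,\qquad|\nabla\tilde B[h]|\le M\sqrt{3n}\,\Gamma.$$

Thus $M^2\tilde B$ is a barrier with parameter $\vartheta_n$ for the second problem. Where $|x-a|>2R$, it agrees with $M^3B$, and so do the two domains.

The $N$ balls $\{|x-a|\le2R\}$ are disjoint. With fewer than $N$ evaluations, the method misses one of them. It then returns the same set for two problems that have no common $\delta$-approximation. □

### 6.3 Methods that Solve Scalarized Problems

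A *scalarization method* knows $G$, $C$ and $\delta$, but learns about $f^0$ only through calls of the following kind. It names a lower semicontinuous convex function $s:\mathbb R^n\to\mathbb R\cup\{\infty\}$ that is nondecreasing in each argument. If $s\circ f$ is identically infinite, it is told so. Otherwise, it receives:

* the point $x\in G$ that lexicographically minimizes $(s(f(x)),f(x),x)$;
* the value $f(x)$;
* all weight vectors for which $x$ minimizes the weighted sum.

The method may be adaptive and randomized, and it may return any subset of $\mathbb R^m$. The model includes weighted sums, $\varepsilon$-constraint and Chebyshev scalarizations, the distance minimization of [2], and the quadratic scalarization of [7].

**Theorem 6.2** *Let $n\ge2$.*

1. *There are $\kappa_n,\delta_n>0$ such that for each $\delta\le\delta_n$ there is a probability distribution of problems $f^0$ from Section 6.1 with the following property. For every small $C$, every scalarization method that makes at most $\kappa_n\delta^{-(n^2-1)/2}$ calls fails to return a $\delta$-approximation with probability at least $1/8$.*

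2. *For every problem in the perturbation model and all $\alpha,\delta\in\,]0,1[$, a scalarization method returns a $\delta$-approximation with probability at least $1-\alpha$ after at most $K\delta^{-(n^2-1)/2}$ calls. Here $K$ depends only on $n,m,\phi,\alpha$.*

The distribution in part 1 does not depend on $C$. By averaging, for each method and each distribution of small matrices $C$, there is a fixed $f^0$ on which the method fails with probability at least $1/8$.

**Proof of part 1:** Let $\mathcal A\subset\mathbb R^n$ have pairwise distances at least $6R$. Define $\psi$ through its convex conjugate,

$$\psi^*:=\max\Big\{\psi_0,\ \max_{a\in\mathcal A}\ell_a\Big\}.$$

Then $\psi_0-R^2/2\le\psi\le\psi_0$. For $p\in\Pi$, the set of minimizers of $\psi-\langle p,\cdot\rangle$ is

$$\partial\psi^*(p)=\begin{cases}\{a\}&\text{if }|p-a|<R,\ a\in\mathcal A,\\ [a,p]&\text{if }|p-a|=R,\ a\in\mathcal A,\\ \{p\}&\text{otherwise,}\end{cases} \tag{9}$$

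and it lies in $\operatorname{int}G$. A point $a$ whose ball barely meets $\Pi$ is thus efficient and far from $\Pi$, but very few weights reveal it.

*The distribution.* Independently for each of the $N$ cubes, choose $u_j$ uniformly in the concentric cube of side $2R$, and choose $h_j$ uniformly in $[0,16\sqrt nR[$. The set $\mathcal A$ is the union of the *columns*

$$\{(u_j,\ h_j+16\sqrt nRk)\mid k\in\mathbb Z\},\qquad j=1,\dots,N.$$

Fix a small $C$. The signed distances of the points of a column from $H$ form an arithmetic progression with difference $2\lambda R$, where $\lambda=8\sqrt n\,\nu_n\in[4,8\sqrt n]$. The signed distance of smallest modulus is uniform on $[-\lambda R,\lambda R]$ and independent of $u_j$. Let $b_j$ be its modulus.

Call the column *far* if $b_j>R$, and *grazing* if $R-\lambda R/N<b_j<R$. These events have probabilities at least $3/4$ and exactly $1/N$, respectively. We may assume $N\ge2\lambda$.

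A grazing column has exactly one point $a$ whose closed ball of radius $R$ meets $H$. The intersection is a disc of radius at most $R\sqrt{2\lambda/N}$, and it lies over the $j$th cube. By (9), $a$ is efficient. Since $u_j$ remains uniform given the signed distance, a fixed point of $H$ belongs to this disc with conditional probability at most $(2\lambda/N)^{d/2}$.

*Each call depends on one point of $\Pi$.* Consider a call $s$ with answer $x^*$, and put $y^*=f(x^*)$. The set

$$Z=\{y\mid(s(y),y)\text{ is lexicographically smaller than }(s(y^*),y^*)\}$$

is convex, satisfies $Z-\mathbb R^n_+\subseteq Z$, and is disjoint from $Y$. Hence there is a weight vector $z$ with $\sup_Z\langle z,\cdot\rangle\le\min_Y\langle z,\cdot\rangle$. Since $y^*$ is in the closure of $Z$, the point $x^*$ minimizes $\langle z,f\rangle$. Put $p=p(z)$.

Now change $\mathcal A$ by inserting and removing points whose closed balls of radius $R$ do not contain $p$. By (9), the minimizers of $\langle z,f\rangle$ stay the same. Their images stay the same too, because $\psi(x)=\langle p,x\rangle-\psi^*(p)$ at these points. All other feasible points have a strictly larger weighted sum, so their images lie outside $Z\cup\{y^*\}$. Thus the answer is still $x^*$. The set $\partial\psi(x^*)$ is the ball about $x^*$ if $x^*\in\mathcal A$, and $\{p\}$ otherwise. So the reported weights are unchanged as well.

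If $s\circ f$ is identically infinite, the same argument applies with $Z=\{s<\infty\}$. If this set is empty, the answer does not depend on the problem.

*Two indistinguishable problems.* Draw $I_0$ from our distribution, conditioned on having no grazing column. Choose $J\in\{1,\dots,N\}$ uniformly. Obtain $I_1$ by redrawing column $J$, conditioned on its being grazing. Then $I_1$ has our distribution conditioned on exactly one grazing column. The two conditioning events have probabilities $(1-1/N)^N$ and $(1-1/N)^{N-1}$, both at least $1/4$.

Run the method on both problems with the same random choices, and suppose that it makes at most

$$T:=\frac N4\Big(\frac N{2\lambda}\Big)^{d/2}$$

calls. The points $p$ associated with its calls on $I_0$ are independent of $J$ and of the new column. Each can lie in the new disc for only one value of $J$. Hence the probability that any of them lies in the new disc is at most $TN^{-1}(2\lambda/N)^{d/2}=1/4$. Also, column $J$ of $I_0$ is far with probability at least $3/4$.

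With probability at least $1/2$, therefore, column $J$ of $I_0$ is far and the two runs coincide. In that case, the new efficient solution $a$ of $I_1$ has distance at least $R/2$ from $\Pi$. It has distance at least $5R$ from the balls of the other columns. By (9), it has distance at least $R/2$ from all efficient solutions of $I_0$, and one of the two runs fails.

The two conditional failure probabilities thus add up to at least $1/2$, so the unconditional one is at least $1/8$. Finally, $T$ is of order $\delta^{-d(d+2)/2}=\delta^{-(n^2-1)/2}$. □

**Proof of part 2:** Let $0<\varepsilon\le1$. We use the construction of Bronshtein and Ivanov [4]. For each $u$ in a Euclidean $\sqrt\varepsilon$-net of the boundary of $[-3,3]^n$, call $s(y)=|(y-u)_+|^2$, and let $x_u$ be the answer. This takes $O_n(1)\,\varepsilon^{-(n-1)/2}$ calls. The componentwise maximum $y_u=\max\{f(x_u),u\}$ is the projection of $u$ onto $Y$.

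Let $z\ge0$ with $|z|=1$, and let $y\in f(G)$ minimize $\langle z,\cdot\rangle$. The ray from $y$ in direction $-z$ meets the boundary of the cube at $u'=y-\mu z$, with $\mu\ge1$. For the nearest net point $u$, the projection inequality gives

$$\mu\langle z,y_u-y\rangle\le\langle u-u',y_u-y\rangle-|y_u-y|^2\le\varepsilon/4.$$

Hence $P=\operatorname{conv}\{f(x_u)\}$ satisfies $Y+\varepsilon e\subseteq P+\mathbb R^n_+$. Return the set $S$ of all convex combinations $\sum\lambda_ux_u$ for which $\sum\lambda_uf(x_u)$ is an efficient point of $P$.

Call $y\in\operatorname{int}Y$ *shallow* if $y\le3e$ and $y-2\varepsilon e\notin\operatorname{int}Y$. For $x^*\in X$, the point $y=f(x^*)+\varepsilon e$ is shallow, and $G(y)$ contains both $x^*$ and a point of $S$. For $\sum\lambda_ux_u\in S$, the point $y=\sum\lambda_uf(x_u)+\varepsilon e$ is shallow, and $G(y)$ contains both this combination and an efficient solution. So $S$ is a $\delta$-approximation unless $\operatorname{diam}G(y)>\delta$ for some shallow $y$.

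For the analysis, take a barrier $F^0$ with $\vartheta=O(m+n)$, as (B6) permits. Suppose that such a $y$ exists. Then $\|e\|_y\ge1/(2\varepsilon)$ by (B1). By (2), (B3) and Lemma 3.1, the set $W(y,1/10)$ lies in $Y_5$, and on it

$$t\ge\frac1{3\varepsilon},\qquad\rho\ge\frac\delta{7\vartheta}.$$

Its $V$-volume is at least a positive constant depending on $n$. By Lemma 4.3 and Markov's inequality, the probability of failure is at most

$$O_n(1)\,m\phi^n\vartheta^{n+2}\,\varepsilon\,\delta^{-(n+1)}.$$

Choosing $\varepsilon$ as a suitable multiple of $\delta^{n+1}$ proves the claim. □

By (B6), the problems in part 1 have barriers whose parameter depends on $n$ only. For a fixed distribution of small matrices $C$ in the perturbation model, Algorithm 5.1 therefore solves these same problems with an expected number of $O(\delta^{-(n-1)})$ Newton steps. This compares numbers of oracle calls; the cost of evaluating a barrier or of solving a scalarized problem is not included.

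The proof also shows where the gap comes from. A point of $\mathcal A$ near $H$ is nearly efficient, so it widens the level sets $G(y)$ of all nearby $y$ at depth of order $\delta^2$. Since $\operatorname{diam}G(y)\le6\vartheta\rho(y)$, the Hessian of the barrier must register it there. An exact scalarization reveals the same point only for weights in a disc whose radius is of order $\delta^{(n+1)/2}$.
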